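# Environment Shaping using State Abstraction: A Short Proof of the Sharp Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A shaped environment is useful to a reinforcement learning (RL) agent only if a policy that does well there also does well in the original environment. Kamalaruban, Devidze, Cevher and Singla state such a guarantee for shaping based on state abstraction. We show that their main theorem is false as printed, already for two states, so no proof of that exact inequality exists. Under the same hypotheses, we prove a corrected inequality in a few lines from the Bellman equations, with no auxiliary lemmas. The correction costs a factor of at most $1/(1-\gamma)$, and our counterexamples show that it is sharp. We also recover the printed inequality when values are normalized, when the learned policy is deterministic, and when shaping leaves the dynamics unchanged.

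## 1 Introduction

An expert can often speed up an RL agent by training it in a modified environment. Potential-based reward shaping [2] does this without changing the optimal policies, but it needs a good potential function and acts only on rewards. Kamalaruban et al. [1] instead start from a state abstraction and a good abstract policy. They build a small MDP in which this policy wins by a margin $\delta$ at every state, and lift it to the original state space. Their Theorem 1 bounds the loss, in the original environment, of any near-optimal policy of the lifted one.

Their proof rests on three lemmas. One concerns approximate abstractions, one turns near-optimality into closeness of policies, and one turns closeness of policies into closeness of values. The second omits a factor of $2$ and the third a factor of $1/(1-\gamma)$. We know of no other proof, and of no earlier correction.

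Correct forms of the third step are known. A bound quadratic in the horizon follows from the performance difference lemma of Kakade and Langford [3]. The finer expression that we obtain appears in Arumugam et al. [4, Lemma 2] for $\epsilon$-greedy policies, where it is proved by expanding values in powers of the transition matrix. It is also a case of the tight simulation lemma of Lobel and Parr [5], proved by an induction on the overlap of the $t$-step state distributions followed by a summation. We use none of these results: a single Bellman step gives the same expression.

This paper makes three contributions:

I. We give a short, self-contained proof of the corrected guarantee, under the hypotheses of [1] (Theorem 1).

II. We refute the printed guarantee and show that the corrected one is sharp, using examples that meet every requirement of the construction in [1] (Theorem 2).

III. We identify settings in which the printed constant is valid. In particular, the reward-only guarantee that [1] deduces from its main theorem is true as printed (Theorem 3).

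## 2 Problem Statement

This section recalls the framework of [1] and the claim under study.

**Setup.** The original environment $M$ has a finite or continuous state space $\mathcal S$, a finite action set $\mathcal A$, transitions $T$, rewards $R:\mathcal S\times\mathcal A\to[0,R_{\max}]$, and discount $\gamma\in(0,1)$. All functions are measurable. Initial distributions play no role and are omitted. Policies are maps $\pi:\mathcal S\to\Delta(\mathcal A)$. As in [1], values are not normalized:
$$V^\pi_M(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\ \Big|\ s_0=s,\ \pi\Big].$$
The functions $Q^\pi_M$, $V^*_M$ and $Q^*_M$ have their usual meanings, and we write
$$V_{\max}:=\sup_sV^*_M(s)\le\frac{R_{\max}}{1-\gamma}.$$
A policy is *$\epsilon$-near optimal* in an MDP if $\|V^*-V^\pi\|_\infty\le\epsilon$ in that MDP.

The only background we use is the Bellman equations [8, 9]. In an MDP with bounded rewards,
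$$V^\pi(s)=\sum_a\pi(a\mid s)\,Q^\pi(s,a),\qquad Q^\pi(s,a)=R(s,a)+\gamma\,\mathbb E[V^\pi(s')\mid s,a],$$
and $Q^*$ is the unique bounded solution of $Q(s,a)=R(s,a)+\gamma\,\mathbb E[\max_{a'}Q(s',a')\mid s,a]$.

The shaping framework has three ingredients.

1. An abstraction $\phi:\mathcal S\to\mathcal X_\phi$ onto a finite set, and a policy $\pi_\phi:\mathcal X_\phi\to\mathcal A$. The lifted policy $b(s):=\pi_\phi(\phi(s))$ satisfies
$$\|V^*_M-V^b_M\|_\infty\le\epsilon_{V^*}.\tag{1}$$

2. An MDP $M_\phi$ on $\mathcal X_\phi$, with transitions $T_\phi$, real rewards $R_\phi$ and discount $\gamma$, such that for some $\delta>0$,
$$Q^*_{M_\phi}(x,\pi_\phi(x))\ge Q^*_{M_\phi}(x,a)+\delta\qquad\text{for all }x\text{ and all }a\ne\pi_\phi(x).\tag{2}$$

3. The shaped MDP $\overline M$ on $\mathcal S$, with discount $\gamma$ and rewards $\overline R(s,a)=R_\phi(\phi(s),a)$. Its transitions $\overline T$ draw $x'\sim T_\phi(\cdot\mid\phi(s),a)$ and then draw $s'$ uniformly from $\phi^{-1}(x')$.

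In [1], the components of $M_\phi$ are also asked to minimize certain distances to those of $M$. For rewards the distance is $\|R-\overline R\|_p$, with $p\to\infty$ the case of main interest. Our upper bounds do not need this requirement, and our counterexamples satisfy it.

**Objective.** Theorem 1 of [1] asserts that every $\epsilon$-near optimal policy $\pi$ of $\overline M$ obeys
$$\|V^*_M-V^\pi_M\|_\infty\le\epsilon_{V^*}+\frac{R_{\max}}{1-\gamma}\cdot\frac\epsilon\delta.\tag{3}$$
It concludes that $\pi$ is $c\epsilon$-near optimal in $M$, with $c=\frac{2R_{\max}}{(1-\gamma)\delta}$, whenever the first term on the right is at most the second. We seek the correct form of (3) and a direct proof of it.

## 3 Our Approach

Section 3.1 explains the idea, Section 3.2 proves the guarantee, and Section 3.3 constructs the matching examples.

### 3.1 High-level Ideas

In $\overline M$, any action other than $b(s)$ costs at least $\delta$. A near-optimal policy therefore plays $b(s)$ with probability at least $1-\epsilon/\delta$. This observation is the core of [1, Lemma 5], and we rederive it in one line.

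We keep it as a lower bound on one probability, and do not convert it into a distance between policies. Since rewards in $M$ are nonnegative, we may delete every action except $b(s)$ from the Bellman equation for $V^\pi_M$. The two policies are then compared at the same state and the same action, so no state distributions need to be compared.

### 3.2 Guarantee for $\overline M$

**Theorem 1.** *Let $\pi$ be an $\epsilon$-near optimal policy of $\overline M$, and let $\eta=\min\{1,\epsilon/\delta\}$. Then*
$$\|V^*_M-V^\pi_M\|_\infty\ \le\ \epsilon_{V^*}+\frac{V_{\max}\,\eta}{1-\gamma+\gamma\eta}\ \le\ \epsilon_{V^*}+\frac{V_{\max}}{1-\gamma}\cdot\frac\epsilon\delta.\tag{4}$$
*In particular, if $\epsilon_{V^*}\le\frac{R_{\max}}{1-\gamma}\cdot\frac\epsilon\delta$, then $\pi$ is $c\epsilon$-near optimal in $M$ with $c=\frac{R_{\max}+V_{\max}}{(1-\gamma)\delta}$.*

*Proof.* Under $\overline T$, the next abstract state has law $T_\phi(\cdot\mid\phi(s),a)$. So $Q^*_{M_\phi}(\phi(s),a)$ solves the optimality equation of $\overline M$, and hence equals $Q^*_{\overline M}(s,a)$. By (2) and $Q^*_{\overline M}\ge Q^\pi_{\overline M}$,
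$$\delta\,\big(1-\pi(b(s)\mid s)\big)\ \le\ V^*_{\overline M}(s)-\sum_a\pi(a\mid s)\,Q^*_{\overline M}(s,a)\ \le\ V^*_{\overline M}(s)-V^\pi_{\overline M}(s)\ \le\ \epsilon.$$
Thus $\pi(b(s)\mid s)\ge1-\eta$ for all $s$.

Let $D=\sup_s\big(V^b_M(s)-V^\pi_M(s)\big)$, which is finite. For all $s$,
$$V^\pi_M(s)\ \overset{(i)}{\ge}\ (1-\eta)\,Q^\pi_M(s,b(s))\ \overset{(ii)}{\ge}\ (1-\eta)\big(V^b_M(s)-\gamma D\big),$$
where $(i)$ drops the other actions, using $Q^\pi_M\ge0$, and $(ii)$ uses $V^\pi_M\ge V^b_M-D$ at the next state. Subtracting from $V^b_M(s)$ and taking the supremum gives $D\le\eta V_{\max}+\gamma(1-\eta)D$. Solving for $D$ and adding (1) proves (4). ∎

The last expression in (4) is the printed bound (3) with $R_{\max}$ replaced by $V_{\max}$.

### 3.3 Construction of a Counterexample

We use an environment in which one mistake forfeits all future reward. This device is standard in lower bounds for imitation learning and for the simulation lemma [5, 6, 7]. Here it is combined with the lifting step: $\overline M$ scatters the agent over a whole cell of $\phi$, so a mistake that is risked at every step in $M$ is only rarely risked in $\overline M$.

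**Theorem 2.** *Let $\gamma\in(0,1)$ and $\eta\in(0,1]$, and let $n\ge1$ be an integer. There is an instance of the framework with $2n$ states, two actions, $R_{\max}=1$, $\epsilon_{V^*}=0$ and $\delta=\frac12$, and an $\epsilon$-near optimal policy $\pi$ of $\overline M$ with $\epsilon=\eta\delta$, such that*
$$\|V^*_M-V^\pi_M\|_\infty=\frac1{1-\gamma}\cdot\frac{\eta}{1-\gamma+\gamma\eta+\frac{\gamma}{2n}}.\tag{5}$$
*Moreover, $M_\phi$ minimizes the distances to $M$ for every $p\in[1,\infty]$.*

*Proof.* Let $\mathcal S=\{1,\dots,2n\}$ and $\mathcal A=\{0,1\}$. In $M$, action $1$ keeps the current state and action $0$ moves to state $2n$. The reward is $1$ if $s\le n$ and $a=1$, and is $0$ otherwise. Always playing $1$ is optimal, with value $1/(1-\gamma)$ at states $s\le n$ and value $0$ elsewhere. So we may take $\phi$ constant, $\pi_\phi=1$ and $\epsilon_{V^*}=0$.

With one abstract state, there is only one choice of abstract transitions and initial distribution. Write $R_\phi(a)$ for the abstract reward of action $a$. Then
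$$\|R-\overline R\|_p^p=n\,|1-R_\phi(1)|^p+n\,|R_\phi(1)|^p+2n\,|R_\phi(0)|^p.$$
The choice $R_\phi(1)=\frac12$, $R_\phi(0)=0$ minimizes this for every finite $p\ge1$. By taking limits, it also minimizes $\|R-\overline R\|_\infty$. It satisfies (2) with $\delta=\frac12$.

Let $\pi$ play action $0$ with probability
$$u:=\eta\Big/\Big(1+\frac{\gamma}{2n(1-\gamma)}\Big)$$
at state $1$, and play action $1$ in all other cases. In $\overline M$, each next state is uniform on $\mathcal S$ whatever the action, and each use of action $0$ costs $\delta$. Hence
$$V^*_{\overline M}(s)-V^\pi_{\overline M}(s)=\delta u\Big(\mathbf 1\{s=1\}+\frac{\gamma}{2n(1-\gamma)}\Big)\le\delta\eta=\epsilon.$$

In $M$, the policy $\pi$ is optimal from every state except $1$. At that state, $V^\pi_M(1)=(1-u)\big(1+\gamma V^\pi_M(1)\big)$, so
$$V^*_M(1)-V^\pi_M(1)=\frac1{1-\gamma}-\frac{1-u}{1-\gamma+\gamma u}=\frac1{1-\gamma}\cdot\frac{u}{1-\gamma+\gamma u}.$$
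Substituting the value of $u$ gives (5). ∎

On these instances, (3) promises a loss of at most $\eta/(1-\gamma)$. The loss (5) is larger whenever $\eta+\frac1{2n}<1$. Thus **(3) fails for every discount factor, already with two states.**

As $n\to\infty$, (5) tends to the first bound in (4), with $V_{\max}=R_{\max}/(1-\gamma)$. So for $\epsilon_{V^*}=0$, no smaller bound in terms of $R_{\max}$, $\gamma$ and $\epsilon/\delta$ is valid.

## 4 Practical Considerations

We now describe settings in which (3), and with it the printed constant $c$, can still be used. We also revisit the two variants of the framework studied in [1].

**Normalized Values.** Suppose that all value functions are multiplied by $1-\gamma$, as in [3], and that $\epsilon$, $\delta$ and $\epsilon_{V^*}$ are measured in these units. The ratio $\epsilon/\delta$ does not change. Multiplying (4) by $1-\gamma$ replaces $V_{\max}$ with $(1-\gamma)V_{\max}\le R_{\max}$. Under this convention, Theorem 1 therefore gives the printed statement with no further hypothesis.

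**Bounded Returns.** If $V_{\max}\le R_{\max}$, then (4) implies (3). This covers tasks whose only reward is collected once, on reaching a goal.

**Deterministic Policies.** Inequality (3) holds for every deterministic $\epsilon$-near optimal policy $\pi$ of $\overline M$. If $\epsilon<\delta$, the bound $\pi(b(s)\mid s)\ge1-\eta>0$ forces $\pi=b$, and (1) applies. If $\epsilon\ge\delta$, the right side of (3) is at least $V_{\max}$.

**Reward-only Shaping.** Let $\widehat M$ have the original transitions $T$ and the shaped rewards $\overline R$. Put $R_\phi^{\max}=\max_{x,a}|R_\phi(x,a)|$.

**Theorem 3.** *Suppose $\|T(\cdot\mid s,a)-\overline T(\cdot\mid s,a)\|_1\le\beta_T$ for all $s,a$. Then every $\epsilon$-near optimal policy $\pi$ of $\widehat M$ obeys*
$$\|V^*_M-V^\pi_M\|_\infty\le\epsilon_{V^*}+\frac{V_{\max}}{\delta}\Big(\epsilon+\frac{2\gamma\beta_TR_\phi^{\max}}{(1-\gamma)^2}\Big).$$

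The proof is in Appendix A. Since $V_{\max}\le R_{\max}/(1-\gamma)$, this gives [1, Theorem 2] as printed. Taking $\beta_T=0$ shows that (3) holds whenever $\overline T=T$.

**Transition Dynamics-only Shaping.** Now let $\widehat M$ have transitions $\overline T$ and rewards $R$, and suppose $\|R-\overline R\|_\infty\le\rho$. We follow the reduction in [1]. The values of any policy in $\widehat M$ and in $\overline M$ differ by at most $\rho/(1-\gamma)$. So an $\epsilon$-near optimal policy of $\widehat M$ is $\big(\epsilon+\frac{2\rho}{1-\gamma}\big)$-near optimal in $\overline M$, and Theorem 1 applies. This gives [1, Theorem 3] with its leading factor $R_{\max}$ replaced by $V_{\max}$. We make no claim about the printed constant in this case.

## 5 Numerical Evaluation

The table evaluates the instances of Theorem 2 exactly.

| $\gamma$ | States | $\epsilon/\delta$ | $u$ | Printed bound (3) | True loss (5) | First bound in (4) |
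|---|---|---|---|---|---|---|
| $0.5$ | $2$ | $0.25$ | $1/6$ | $1/2$ | $4/7$ | $4/5$ |
| $0.9$ | $10$ | $0.1$ | $1/19$ | $1$ | $25/7$ | $100/19$ |
| $0.99$ | $100$ | $0.01$ | $1/199$ | $1$ | $5000/149$ | $10000/199$ |

In the second row, the printed constant gives $c\epsilon=2<25/7$. So the second assertion of [1, Theorem 1] fails as well.

The same row locates the errors in the original proof. The largest $\ell_1$ distance between $\pi(\cdot\mid s)$ and $b(\cdot\mid s)$ is $2u=2/19$.

- Lemma 5 of [1] would bound this distance by $\epsilon/\delta=1/10$. Its proof equates the distance with the probability of deviating, which is half of it.
- Lemma 2 of [1] would bound the loss by $2u/(1-\gamma)=20/19$. The result cited for that lemma [10, Lemma A.1] bounds the distance between *normalized* state visitation distributions. Passing to unnormalized values costs another factor of $1/(1-\gamma)$.

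## 6 Conclusions

Abstraction-based shaping does preserve near-optimality, and one Bellman step in each of the two environments proves it. The constant printed in [1] is too small in general. Inequality (4) is its sharp replacement, and the printed constant remains valid for normalized values, bounded returns, deterministic policies and unchanged dynamics.

## References

[1] P. Kamalaruban, R. Devidze, V. Cevher, and A. Singla. Environment shaping in reinforcement learning using state abstraction. arXiv:2006.13160, 2020.

[2] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

[3] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

[4] D. Arumugam et al. Mitigating planner overfitting in model-based reinforcement learning. arXiv:1812.01129, 2018.

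[5] S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. In *Reinforcement Learning Conference*, 2024. arXiv:2406.16249.

[6] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. In *AISTATS*, 2010.

[7] T. Xu, Z. Li, and Y. Yu. Error bounds of imitating policies and environments. In *NeurIPS*, 2020. arXiv:2010.11876.

[8] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[9] D. Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36(1):226–235, 1965.

[10] W. Sun, G. J. Gordon, B. Boots, and J. A. Bagnell. Dual policy iteration. In *NeurIPS*, 2018. arXiv:1805.10755.

## A Proof of Theorem 3

We use the telescoping identity behind the performance difference lemma [3]. Let $N$ be an MDP with transitions $T$ and bounded rewards $r$. For a bounded function $f$ on $\mathcal S$, put
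$$g(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim T(\cdot\mid s,a)}[f(s')]-f(s).$$
For any policy $\sigma$, the terms involving $f$ telescope in expectation, so
$$V^\sigma_N(s)-f(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tg(s_t,a_t)\ \Big|\ s_0=s,\ \sigma\Big].\tag{6}$$
Since $M$ and $\widehat M$ share their transitions, the discounted number of deviations
$$w(s):=\mathbb E\Big[\sum_{t\ge0}\gamma^t\,\mathbf 1\{a_t\ne b(s_t)\}\ \Big|\ s_0=s,\ \pi\Big]$$
is the same in both.

First take $N=M$ and $f=V^b_M$. Then $g(s,a)=Q^b_M(s,a)-V^b_M(s)$, which is $0$ for $a=b(s)$ and at least $-V_{\max}$ otherwise. By (6) with $\sigma=\pi$,
$$V^b_M(s)-V^\pi_M(s)\le V_{\max}\,w(s).\tag{7}$$

Next take $N=\widehat M$ and $f=V^*_{\overline M}$, so that $\|f\|_\infty\le R_\phi^{\max}/(1-\gamma)$. Then $g(s,a)$ is within $\kappa:=\gamma\beta_TR_\phi^{\max}/(1-\gamma)$ of $Q^*_{\overline M}(s,a)-V^*_{\overline M}(s)$. As in the proof of Theorem 1, this difference is $0$ for $a=b(s)$ and at most $-\delta$ otherwise. Applying (6) with $\sigma=b$ and with $\sigma=\pi$ gives
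$$V^b_{\widehat M}(s)-f(s)\ge-\frac{\kappa}{1-\gamma},\qquad V^\pi_{\widehat M}(s)-f(s)\le\frac{\kappa}{1-\gamma}-\delta\,w(s).$$
Near-optimality of $\pi$ gives $V^b_{\widehat M}(s)-V^\pi_{\widehat M}(s)\le\epsilon$. Hence $\delta\,w(s)\le\epsilon+2\kappa/(1-\gamma)$. Substituting this into (7) and adding (1) proves the theorem. ∎
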